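# Optimal Change-Point Estimation in High-Dimensional Factor Models with Arbitrary Noise Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a break in the loadings of a high-dimensional factor model can be dated when the noise may be strongly dependent across coordinates. Liu and Zhang (2019) estimated the break fraction at the rate $p^{\delta_{\max}}n^{-1/2}$, where $\delta_{\max}$ describes the weaker regime. We give minimax bounds separately for every noise covariance matrix, in terms of a regularized break size $\kappa\in[0,1)$ and an effective dimension $d$ of the noise. The break can be located once $n\kappa^2$ exceeds a multiple of $1+d$, and the error in the date is then of order $\kappa^{-2}$. One polynomial-time estimator attains both bounds, with no logarithmic loss and no restriction on $p/n$. It needs neither the noise covariance nor the numbers of factors, and it finds the exact date when $\kappa\to1$. For the least favorable noise the rate for the break fraction is $p^{2\delta_{\min}}/n$, and we attain this rate for nonstationary factors and noise as well.

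## 1 Introduction

Large panels of time series are now routine in economics, finance and the environmental sciences, and factor models are a standard way of reducing their dimension. In the approximate factor model of Bai and Ng (2002), the factors account for all strong dependence between the series. Lam et al. (2011) let the factors account for the serial dependence instead. The noise is then white, and its covariance matrix may have eigenvalues as large as those of the common component, or larger. In either model the loadings may break during the sample, and one would like to know when.

Most work on this question assumes weak cross-sectional dependence in the noise. Baltagi et al. (2017) dated the break with an $O_p(1)$ error, Bai et al. (2020) and Duan et al. (2023) gave conditions for finding the exact date, and Barigozzi et al. (2018) treated multiple breaks. Gurdogan and Menz (2026) proved consistency of a ridge-regularized quasi-likelihood estimator for pervasive factors and general noise of spectral size $o(p)$. Ridge regularization was also used for change-point testing by Li and Xu (2026). For independent sub-Gaussian vectors, Wang et al. (2021) obtained rates for covariance changes that are minimax up to logarithms, expressed through the ambient dimension and the largest variance.

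The closest work to ours is that of Liu and Zhang (2019, 2022), who allowed strong cross-sectional dependence; we follow the numbering of the 2019 version. Let the squared singular values of the loading matrix in regime $i$ be of order $p^{1-\delta_i}$. Their Theorem 1 bounds the error in the date by $O_p(p^{\delta_{\max}}n^{1/2})$, provided that $p^{2\delta_{\max}}=o(n)$ and the numbers of factors are known. Jia et al. (2026) proposed a related criterion based on canonical correlations, which requires inverting $p\times p$ sample covariance matrices.

We show that the attainable accuracy depends on how the loadings are placed relative to the noise, and we construct an estimator that adapts to this placement. Its error is $O_p(p^{2\delta_{\min}})$ in the worst case. For loadings in general position it finds the exact date as soon as $p^{\delta_{\min}}=o(n)$, however strong the cross-sectional dependence. With equicorrelated noise and $\delta_{\min}\le1/2$, it does so without any condition linking $p$ and $n$. These results assume constant second moments within each regime. Liu and Zhang do not assume this, so we also give a second estimator that attains the worst-case rate without it.

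Section 2 describes the model, the estimator and the main results. Section 3 gives the lower bounds and treats the nonstationary case, and Section 4 concludes. Conditions and proofs are collected in the Appendix.

## 2 The Model and the Estimation of Its Change Point

### 2.1 The Model

We observe $y_1,\dots,y_n\in\mathbb R^p$ with
$$
y_t=\begin{cases}A_1x_{t,1}+\varepsilon_t,& t\le r_0,\\ A_2x_{t,2}+\varepsilon_t,& t>r_0,\end{cases}\tag{1}
$$
where the factors $x_{t,i}\in\mathbb R^{k_i}$ are latent and $k=k_1+k_2$ is bounded. As in Liu and Zhang (2019), $r_0/n\in(\eta_1,\eta_2)$ for known constants $0<\eta_1<\eta_2<1$. Put $n_1=\lfloor\eta_1n\rfloor$ and $n_2=\lceil\eta_2n\rceil$. The dimension and the parameters may depend on $n$.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, $\sigma_j(\cdot)$ for the $j$th largest singular value and $\mathcal M(\cdot)$ for the column space. A scalar added to a matrix stands for a multiple of the identity.

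In this section $\mathrm E x_{t,i}x_{t,i}'=I$, and the noise covariance $\Sigma$ is an arbitrary positive definite matrix. Let
$$
S^{(i)}=A_iA_i'+\Sigma,\qquad S=\tfrac12(S^{(1)}+S^{(2)}),\qquad \Delta=\tfrac12(S^{(2)}-S^{(1)}),
$$
and let $f_\lambda(M)=\operatorname{tr}\{M(M+\lambda^2)^{-1}\}$. For $\lambda>0$ define
$$
\kappa_\lambda=\max_{w\ne0}\frac{|w'\Delta w|}{w'(S+\lambda)w},\qquad 
d_\lambda=f_\lambda(\Sigma^2)=\sum_{j=1}^p\frac{\sigma_j(\Sigma)^2}{\sigma_j(\Sigma)^2+\lambda^2}.\tag{2}
$$
Thus $\kappa_\lambda\in[0,1)$ is the largest relative change in variance when directions of variance below $\lambda$ are discounted, and $d_\lambda$ counts the noise directions that matter at this level. Lowering $\lambda$ reveals more of the break, but leaves more directions to be learned.

### 2.2 Learning a Score

The regime is known for $t\le n_1$ and for $t>n_2$. We use these observations to learn a scalar score $y_t'Hy_t$ whose mean changes at $r_0$.

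Let $m=\lfloor\min(n_1,n-n_2)/7\rfloor$ and form seven disjoint blocks. Each consists of $m$ consecutive times in $(0,n_1]$ and $m$ consecutive times in $(n_2,n]$. For block $b$, let $\hat S_b^{(1)}$ and $\hat S_b^{(2)}$ be the averages of $y_ty_t'$ over its two halves, and put
$$
\hat S_b=\tfrac12(\hat S_b^{(1)}+\hat S_b^{(2)}),\qquad \hat\Delta_b=\tfrac12(\hat S_b^{(2)}-\hat S_b^{(1)}).
$$

For each odd $L$ with $2^L\le m$, we regard $2^L$ as a trial value of the effective dimension. The matching ridge level is
$$
\hat\lambda_L=\inf\{\lambda>0: f_\lambda(\hat S_1\hat S_2)\le2^L\}.
$$
As a substitute for $(S+\hat\lambda_L)^{-1}$ we take
$$
W_L=\tfrac12(W_{34}+W_{43}),\qquad W_{ab}=(\hat S_a\hat S_b+\hat\lambda_L^2)^{-1}(\hat S_a+\hat\lambda_L).\tag{3}
$$
An ordinary ridge inverse would be biased by the squared lengths $\|y_t\|^2$ when $p\gg n$. The product $\hat S_a\hat S_b$ involves only inner products between different observations, an idea that goes back to the cross-data matrix of Yata and Aoshima (2010). The matrix $W_L$ is symmetric, because $(\hat S_a\hat S_b+\hat\lambda_L^2)^{-1}\hat S_a$ is symmetric and the two inverses in (3) are transposes of each other.

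Next, cut each half of block 5 into $L$ pieces of length $\lfloor m/L\rfloor$, and compute $\hat\Delta_{5,1},\dots,\hat\Delta_{5,L}$ from the corresponding pairs of pieces. Set
$$
H_L=\frac1{L!}\sum_\pi W_L\hat\Delta_{5,\pi(1)}W_L\cdots\hat\Delta_{5,\pi(L)}W_L,\tag{4}
$$
where $\pi$ runs over the permutations of $\{1,\dots,L\}$. Each summand is a power iteration with fresh data at every step. Averaging over the orders recovers the factor $L$ lost by splitting the block. This device is adapted from the self-avoiding-walk estimators of Hopkins and Steurer (2017) and Ding et al. (2020). As in color coding (Alon et al., 1995), a recursion over the subsets of $\{1,\dots,L\}$ computes (4) with $O(L2^L)=O(n\log n)$ matrix products.

For large breaks we also use a score of rank one. In the spirit of randomized range finding (Halko et al., 2011), let $\mathcal V_L$ be the span of the first $2^L$ observations in each half of block 1. Let $w_L$ be a unit vector that maximizes $|w'\hat\Delta_2w|/w'\hat S_2w$ over $\mathcal V_L$.

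### 2.3 Locating the Change Point

Blocks 6 and 7 select a score $H$ and a threshold $\tau$. Candidates for which a required quantity is undefined are discarded; if none remains, take $H=0$ and $\tau=0$.

Let $w$ be the candidate $w_L$ that maximizes $|\log(\hat v_2/\hat v_1)|$, where $\hat v_i=w'\hat S_6^{(i)}w$. If the maximum is at least $\log2$, take
$$
(H,\tau)=\operatorname{sign}(\hat v_2-\hat v_1)\,\big(ww',\ \sqrt{\hat v_1\hat v_2}\big).\tag{5}
$$
Otherwise, put $\hat\nu_L^2=\operatorname{tr}(H_L\hat S_6H_L\hat S_7)$ and take
$$
\hat L=\operatorname*{argmax}_L\Big\{\frac{\langle H_L,\hat\Delta_6\rangle}{\hat\nu_L}-\sqrt{2^L/n}\Big\},\qquad H=H_{\hat L},\qquad\tau=\langle H,\hat S_6\rangle.\tag{6}
$$
In both cases the estimator is
$$
\hat r=\operatorname*{argmin}_{n_1\le r\le n_2}\sum_{n_1<t\le r}(y_t'Hy_t-\tau).\tag{7}
$$
It depends only on the data and on $\eta_1,\eta_2$.

**Theorem 1.** *Let Conditions 1–3 of Appendix A.1 hold. For each $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $\epsilon,\eta_1,\eta_2$ and the constants in those conditions, such that for all $n$, $p$, $\Sigma$, $A_1$, $A_2$ and $\lambda>0$,*
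$$
n\kappa_\lambda^2\ge C_\epsilon(1+d_\lambda)\quad\Longrightarrow\quad P\big(|\hat r-r_0|>C_\epsilon\kappa_\lambda^{-2}\big)\le\epsilon.
$$

**Theorem 2.** *Let Conditions 1–4 hold and let $n\to\infty$. If $\kappa_\lambda\to1$ and $d_\lambda=o(n)$ for some sequence $\lambda=\lambda_n$, then $P(\hat r=r_0)\to1$.*

Since $\hat r$ does not depend on $\lambda$, both theorems may be applied with the most favorable value. They allow factors of unequal strength, factors without serial correlation, and breaks that are small relative to the loadings. The next result expresses them in terms of factor strength.

**Corollary 1.** *Let Conditions 1–3 hold, with $\operatorname{tr}\Sigma=O(p)$ and $n,p\to\infty$. Suppose that for some unit vector $w$ and some $\delta,\beta\in[0,1]$,*
$$
A_1'w=0,\qquad\|A_2'w\|^2\asymp p^{1-\delta},\qquad w'\Sigma w=O(p^\beta),
$$
*or that the same holds with the regimes exchanged.*

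*(a) If $\beta\ge1-\delta$ and $p^{2\delta+\beta-1}=o(n)$, then $|\hat r-r_0|=O_p(p^{2(\delta+\beta-1)})$.*

*(b) If $\beta<1-\delta$, $p^\delta=o(n)$ and Condition 4 holds, then $P(\hat r=r_0)\to1$.*

*(c) If all but a bounded number of eigenvalues of $\Sigma$ are bounded, then $p^\delta=o(n)$ in (b) can be weakened to $p^{2\delta-1}=o(n)$.*

Under the loading and noise-size conditions of Liu and Zhang (2019), part (a) applies with $\beta=1$ and $\delta=\delta_{\min}=\min(\delta_1,\delta_2)$. The error in the break fraction is then $O_p(p^{2\delta_{\min}}/n)$, which is at most the square of their rate.

The value $\beta=1$ is needed only when the loadings are aligned with the leading noise directions. Suppose instead that the entries of $A_i$ are independent and uniform on $[-p^{-\delta_i/2},p^{-\delta_i/2}]$, as in their simulations. The normalized columns $a$ are then nearly orthonormal and satisfy $a'\Sigma a=O_p(\operatorname{tr}\Sigma/p)$, so $\beta=0$ for every $\Sigma$ with $\operatorname{tr}\Sigma=O(p)$. Their simulations use equicorrelated noise and $\delta_i\le1/4$. In that design part (c) gives the exact date however fast $p$ grows.

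## 3 Optimality and Nonstationarity

### 3.1 Lower Bounds

Fix $p\ge2$, a positive definite $\Sigma$, $\lambda>0$ and $\kappa\in(0,1)$. Let $\mathcal P$ consist of the models (1) with $\kappa_\lambda\ge\kappa$, with $N(0,\Sigma)$ noise, and with one factor in each regime given by $x_{2j-1,i}=x_{2j,i}=\zeta_j$, where the $\zeta_j$ are independent random signs. These models satisfy Conditions 1–4. Define
$$
\mathcal R(u)=\inf_{\tilde r}\sup_{\mathcal P}P(|\tilde r-r_0|\ge u),
$$
where the estimators $\tilde r$ may use $\Sigma$, $\lambda$ and $\kappa$.

**Theorem 3.** *Let $s=4\kappa/(1-\kappa)$. There is $c>0$, depending only on $\eta_1,\eta_2$, such that the following hold for $n\ge1/c$.*

*(a) If $ns^2\le d_\lambda/40$, then $\mathcal R(cn)\ge1/4$.*

*(b) If $\lambda\le\|\Sigma\|$ and $s\le1/7$, then $\mathcal R\{c\min(n,s^{-2})\}\ge1/4$.*

*(c) If $\lambda\le\|\Sigma\|$, then $\mathcal R(1)\ge\Phi(-\sqrt s)$, where $\Phi$ is the standard normal distribution function.*

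If $\lambda\le\|\Sigma\|$ then $d_\lambda\ge1/2$, and if $\kappa$ stays away from 1 then $s\asymp\kappa$. In this range, for every $\Sigma$, both the signal requirement and the error bound of Theorem 1 are optimal up to constants. Part (c) shows that $\kappa\to1$ is necessary for exact recovery over $\mathcal P$. The factors in $\mathcal P$ are serially correlated and $\Sigma$ is known, so neither lagged moments nor knowledge of the noise can improve these orders.

### 3.2 The Nonstationary Case

We now let the moments of the factors and of the noise vary with $t$. A change in variance then no longer identifies $r_0$. Following Liu and Zhang (2019), we project lagged cross moments away from an estimated loading space, but we do so on windows of all lengths next to each candidate date.

Fix a maximal lag $h_0\geq1$. For an interval $\mathcal I$ of times, define the $p\times h_0p$ matrix
$$
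Z(\mathcal I)=\frac1p\Big(\sum_{t,\,t+h\in\mathcal I}y_ty_{t+h}'\Big)_{h=1,\dots,h_0}.
$$
Let $Z_1=Z((0,n_1])/n$ and $Z_2=Z((n_2,n])/n$. Let $i$ be the index with the larger norm, let $j$ be the other index, and put $\hat\theta=\|Z_i\|$. Let $\hat P$ be the projection onto the left singular vectors of $Z_j$ whose singular values exceed $\rho=\hat\theta^{1/4}n^{-3/8}$. Write
$$
T(\mathcal I)=\|(I-\hat P)Z(\mathcal I)\|,\quad b(l)=\hat\theta^{1/2}l^{3/4},\quad \mathcal I_1(r,l)=(r-l,r],\quad\mathcal I_2(r,l)=(r,r+l].
$$
At the true date, $T$ should be small on side $j$ and large on side $i$. We therefore let $\check r$ minimize
$$
Q(r)=\max_{l\ge0}\{T(\mathcal I_j(r,l))-b(l)\}+\max_{l\ge0}\{2b(l)-T(\mathcal I_i(r,l))\}
$$
over $n_1\le r\le n_2$, where the maxima run over windows contained in $(n_1,n_2]$.

**Theorem 4.** *Let Conditions 1, 2 and 5 hold. If $p^{2\delta_{\min}}=o(n)$, then $|\check r-r_0|=O_p(p^{2\delta_{\min}})$.*

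Theorem 4 needs only two moments of the noise, and it needs neither the numbers of factors nor distinct eigenvalues. Its rate cannot be improved. To see this, take two eigenvalues of $\Sigma$ of order $p$ in the proof of Theorem 3(b), with $s=p^{-\delta_{\min}}/7$ and $s'=p^{-\delta_{\max}}/7$, and exchange the regimes if necessary. The resulting models satisfy Condition 5.

## 4 Conclusion

The difficulty of dating a loading break under arbitrary cross-sectional dependence is described by the two quantities in (2). One estimator attains the resulting minimax threshold and rate, and it recovers the exact date for large breaks. The adaptive results require constant second moments within regimes, and without this we obtain only the worst-case rate. Our lower bound on the rate covers $\lambda\le\|\Sigma\|$. We have not optimized the constants or the sample splitting, and we have not studied finite-sample performance.

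## Appendix A.1 Regularity Conditions

The constants $c_0,C_0>0$ and $\zeta>2$ do not depend on $n$ or $p$.

**Condition 1.** We have $k\le C_0$. The process $(x_{t,1},x_{t,2})$ has strong mixing coefficients with $\sum_{t\ge1}\alpha(t)^{1-2/\zeta}\le C_0$, and $\mathrm E\|x_{t,i}\|^{2\zeta}\le C_0$.

**Condition 2.** The $\varepsilon_t$ are centered, mutually independent, and independent of the factors.

**Condition 3.** For all $t$ and $i$, $\mathrm Ex_{t,i}x_{t,i}'=I$. The $\varepsilon_t$ are identically distributed with positive definite covariance $\Sigma$, and for every matrix $\Psi$,
$$\operatorname{var}(\varepsilon_t'\Psi\varepsilon_t)\le C_0\|\Sigma^{1/2}\Psi\Sigma^{1/2}\|_F^2 .$$

**Condition 4.** For $(t,i)=(r_0,1)$ and $(r_0+1,2)$,
$$\lim_{\epsilon\downarrow0}\limsup_n\sup_uP(|u'x_{t,i}|\le\epsilon)=0,$$
where $u$ ranges over random unit vectors determined by the factors and noise at times outside $(n_1,n_2]$.

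**Condition 5.** We have $\mathrm E\|\varepsilon_t\|^2\le C_0p$, and the following hold for $i=1,2$.

1. For some $\delta_i\in[0,1]$, all $k_i$ squared singular values of $A_i$ lie in $[c_0p^{1-\delta_i},C_0p^{1-\delta_i}]$.
2. With $P_i$ the projection onto $\mathcal M(A_i)$, we have $\|(I-P_{3-i})A_i\|\ge c_0\|A_i\|$.
3. The $k_i\times h_0k_i$ matrix $\Gamma_i(\mathcal I)=(\sum_{t,t+h\in\mathcal I}\mathrm Ex_{t,i}x_{t+h,i}')_{h=1,\dots,h_0}$ satisfies $\sigma_{k_i}(\Gamma_i(\mathcal I))\ge c_0|\mathcal I|-C_0$. This is required for the outer segment of regime $i$, namely $(0,n_1]$ or $(n_2,n]$, and for each $\mathcal I_i(r_0,l)\subset(n_1,n_2]$.

Conditions 1 and 5 follow from Conditions 1–5, 7 and 8 of Liu and Zhang (2019); for item 2, see their Lemma 5. They state their noise condition in terms of white noise. The proof of their Lemma 2, however, uses independence from the factors and treats the lagged noise products as uncorrelated. Condition 2 assumes independence outright.

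The first part of Condition 3 is a normalization of any constant nonsingular second moment. The variance bound holds when $\varepsilon_t$ is a linear image of independent standardized variables with bounded fourth moments, as in Bai and Saranadasa (1996). Condition 4 holds for Gaussian factors whose conditional covariance given the outer segments is bounded below, such as independent stationary AR(1) processes.

## Appendix A.2 Lemmas and Proofs

Constants $c,C>0$ may change from line to line, and "w.h.p." means with probability tending to one. We use two published inequalities.

*Rio's inequality* (Rio, 1995; Rio, 2017, Theorem 3.1, combined with Hölder's inequality). Centered real variables $X_t$ with strong mixing coefficients $\alpha(\cdot)$ satisfy
$$\mathrm E\max_{l\le M}\Big(\sum_{t\le l}X_t\Big)^2\le C\Big\{1+\sum_{t\geq1}\alpha(t)^{1-2/\zeta}\Big\}\sum_{t\le M}(\mathrm E|X_t|^\zeta)^{2/\zeta}.$$
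Hence, under Condition 1, if the intervals $\mathcal I_l$ have length $l$ and a common left or right endpoint, then for $0\le h\le h_0$,
$$
\mathrm E\max_{l\le M}\Big\|\sum_{t\in\mathcal I_l}(x_{t,i}x_{t+h,i}'-\mathrm Ex_{t,i}x_{t+h,i}')\Big\|_F^2\le CM.\tag{A.1}
$$

*Tikhomirov's inequality* (Tikhomirov, 2018, Theorem 1). Let $u_1,\dots,u_l\in\mathbb R^q$ be i.i.d., centered and isotropic, with $l\ge2q$ and $\mathrm E(a'u_t)^4\le C_1$ for all unit vectors $a$. With probability at least $1-1/q$,
$$
\Big\|\frac1l\sum_tu_tu_t'-I\Big\|\le C\Big\{\frac1l\max_t\|u_t\|^2+\sqrt{q/l}\,\log^4(l/q)\Big\},\tag{A.2}
$$
where $C$ depends only on $C_1$.

Conditions 1–3 are in force in Lemmas 1–7. For a set $\mathcal I$ of times, let $\mathcal F_{\mathcal I}$ be generated by all the factors and by the noise outside $\mathcal I$. A random quantity is *admissible* for $\mathcal I$ if it is $\mathcal F_{\mathcal I}$-measurable. Write $\|\Psi\|_{(i)}=\|(S^{(i)})^{1/2}\Psi (S^{(i)})^{1/2}\|_F$. Since $S^{(i)}\preceq2S$, we have $\|\Psi\|_{(i)}\le2\|S^{1/2}\Psi S^{1/2}\|_F$.

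**Lemma 1.** *Let $\mathcal I$ be an interval of length $l$ in regime $i$. Let $\hat S_{\mathcal I}$ be the average of $y_ty_t'$ over $\mathcal I$, and $X_{\mathcal I}$ that of $x_{t,i}x_{t,i}'-I$. Then $\hat S_{\mathcal I}-S^{(i)}=A_iX_{\mathcal I}A_i'+N_{\mathcal I}$ with $\mathrm E(N_{\mathcal I}\mid\mathcal F_{\mathcal I})=0$, and for admissible $\Psi$,*
$$
|\langle\Psi,A_iX_{\mathcal I}A_i'\rangle|\le\|X_{\mathcal I}\|_F\|\Psi\|_{(i)},\qquad
\mathrm E(\langle\Psi,N_{\mathcal I}\rangle^2\mid\mathcal F_{\mathcal I})\le\frac Cl(1+\|X_{\mathcal I}\|)\|\Psi\|_{(i)}^2 .
$$
*Consequently there is a variable $U$, depending only on the factors, with $\mathrm EU\le C$ and*
$$
\mathrm E(\langle\Psi,\hat S_{\mathcal I}-S^{(i)}\rangle^2\mid\mathcal F_{\mathcal I})\le Ul^{-1}\|\Psi\|_{(i)}^2.\tag{A.3}
$$

*Proof.* Both $A_iA_i'$ and $\Sigma$ are dominated by $S^{(i)}$. In particular $\|A_i'\Psi A_i\|_F\le\|\Psi\|_{(i)}$, which gives the first bound. The matrix $N_{\mathcal I}$ is the average of
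$$A_ix_{t,i}\varepsilon_t'+\varepsilon_tx_{t,i}'A_i'+(\varepsilon_t\varepsilon_t'-\Sigma).$$
Paired with $\Psi$, the first term has conditional variance $l^{-1}\operatorname{tr}\{A_i'\Psi\Sigma\Psi'A_i(I+X_{\mathcal I})\}$. The second is analogous, and the third is covered by Condition 3. Finally, take $U=C(1+l\|X_{\mathcal I}\|_F^2)$ and use (A.1). ∎

**Lemma 2.** *Let $\tilde S$ be the average of $y_ty_t'$ over two intervals of length $l\to\infty$, one in each regime. Put $\Xi=S^{-1/2}\tilde SS^{-1/2}-I$, and let $F,G$ be admissible for the union of the intervals.*

*(a) $\|F'\Xi G\|_F=O_p(l^{-1/2})\|F\|_F\|G\|_F$ and $\operatorname{tr}(F'\Xi F)=O_p(l^{-1/2})\|F\|_F^2$.*

*(b) If $\|F\|=O_p(1)$ and $\|F\|_F^2=o_p(l)$, then $\|F'\Xi F\|=o_p(1)$.*

*Proof.* Part (a) follows by applying (A.3) to each entry and to the trace.

For (b), treat the two intervals separately. The factor term is $O_p(l^{-1/2})$. The cross terms have conditional mean squared Frobenius norm at most $Cl^{-1}(1+\|X_{\mathcal I}\|)\|F\|^2\|F\|_F^2=o_p(1)$. It remains to compare the sample second moment $\hat V$ of $F'S^{-1/2}\varepsilon_t$ with its conditional mean $V\preceq F'F$. By conditioning, we may take $F$ deterministic, with $\|V\|\le C$ and $\operatorname{tr}V\le\epsilon^2l$ for some $\epsilon\to0$.

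Let $u_t\in\mathbb R^q$, $q\le l/2$, be any isotropic linear image of $\varepsilon_t$. By Condition 3 its marginals have bounded fourth moments and $\operatorname{var}\|u_t\|^2\le C_0q$. Thus $\max_t\|u_t\|^2\le q+O_p(\sqrt{ql})$. The left side of (A.2) is therefore $O_p(1)$, and it is $o_p(1)$ if $q=o(l)$. For $q\le l^{1/4}$ we use Chebyshev's inequality here in place of (A.2).

Split the space according to whether the eigenvalues of $V$ exceed $\epsilon$. The first part has dimension at most $\epsilon l$, so the corresponding block of $\hat V-V$ is $o_p(1)$.

Let $V_2$ and $\hat V_2$ be the blocks on the second part. Let $\Upsilon$ be an independent matrix with $q=\lfloor l/2\rfloor$ columns and independent $N(0,1/q)$ entries. The Chevet–Gordon inequality (Gordon, 1985) gives
$$\mathrm E\|V_2^{1/2}\Upsilon\|\le\|V_2\|^{1/2}+(\operatorname{tr}V_2/q)^{1/2}\to0 .$$
The isotropic bound, applied given $\Upsilon$, yields $\|\Upsilon'\hat V_2\Upsilon\|=O_p(1)\|\Upsilon'V_2\Upsilon\|=o_p(1)$. If $v$ is a leading unit eigenvector of $\hat V_2$, then $\|\Upsilon'\hat V_2\Upsilon\|\ge\|\hat V_2\|\|\Upsilon'v\|^2$, and $\|\Upsilon'v\|\to1$ in probability. Hence $\|\hat V_2\|=o_p(1)$. Since $\hat V\succeq0$, its off-diagonal block is $o_p(1)$ as well. ∎

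Let $\Xi_b$ denote the matrix $\Xi$ for block $b$. In Lemmas 3, 4 and 6, $L$ is a deterministic sequence of odd integers such that $D=2^L$ satisfies
$$
1+d_\lambda=o(D),\qquad D=o(n\kappa_\lambda^2).\tag{A.4}
$$
Since $S-\Sigma$ has rank at most $k$, interlacing gives $f_\lambda(S^2)\le k+d_\lambda$. We set $f_0(S^2)=p$.

**Lemma 3.** *(a) If $M\succeq0$ and $\mu>0$ are admissible for block $b$ and $f_\mu(MS)=o_p(n)$, then $f_\mu(M\hat S_b)=\{1+o_p(1)\}f_\mu(MS)$.*

*(b) W.h.p., $\hat\lambda_L\le\lambda$ and $f_{\hat\lambda_L}(S^2)\le2D$.*

*Proof.* (a) Put $R=(M^{1/2}SM^{1/2}+\mu^2)^{-1/2}$, $F=S^{1/2}M^{1/2}R$ and $\mathcal E=F'\Xi_bF$. Then $\|\mu R\|\le1$, $\|F\|\le1$ and $\|F\|_F^2=f:=f_\mu(MS)$. By Lemma 2, $\|\mathcal E\|=o_p(1)$ and
$$
f_\mu(M\hat S_b)-f=\mu^2\operatorname{tr}\big[R\{\mathcal E-\mathcal E(I+\mathcal E)^{-1}\mathcal E\}R\big]=O_p(fn^{-1/2}+f^2/n)=o_p(f).
$$

(b) Apply (a) first with $M=S$, $b=1$ and then with $M=\hat S_1$, $b=2$. This shows that $f_\mu(\hat S_1\hat S_2)/f_\mu(S^2)\to1$ in probability for deterministic $\mu$ with $f_\mu(S^2)=o(n)$. The choice $\mu=\lambda$ gives the first claim. The second is trivial if $p\le2D$. Otherwise choose $\mu$ with $f_\mu(S^2)=2D$, so that $\hat\lambda_L\ge\mu$ w.h.p. ∎

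**Lemma 4.** *Let $\Omega=S^{1/2}W_LS^{1/2}$ and $B=(2S)^{-1/2}(A_1,A_2)$. W.h.p., $\|\Omega\|\le2$, $\|\Omega\|_F^2\le5D$, and for all $v\in\mathcal M(B)$,*
$$
v'\Omega v\ge\tfrac12v'S(S+\lambda)^{-1}v,\qquad\|\Omega v\|^2\le2v'\Omega v .
$$

*Proof.* Put $\mu=\hat\lambda_L$ and work on the event of Lemma 3(b). Let
$$R=(S^2+\mu^2)^{-1/2},\qquad\Lambda=SR,\qquad\Omega_0=S(S+\mu)R^2 .$$
Then $\|\Lambda\|_F^2\le2D$, $\Lambda\preceq I$ and
$$
S(S+\lambda)^{-1}\preceq\Lambda\preceq\Omega_0\preceq\sqrt2\Lambda.\tag{A.5}
$$
Call a random matrix $X$ *negligible* if
$$
\|X\|=o_p(1),\quad\|X\|_F=o_p(\sqrt D),\quad\|Xv\|=o_p(1)\|\Lambda v\|,\quad u'Xv=o_p(1)\|\Lambda u\|\|\Lambda v\|
$$
for all sequences $u,v$ determined by blocks 1 and 2. We show that $\Omega-\Omega_0$ is negligible.

Fix $(a,b)=(3,4)$ or $(4,3)$, and put
$$T=S(I+\Xi_a)S,\qquad \Theta=(T+\mu^2)^{-1}T,\qquad\Omega_1=(T+\mu^2)^{-1}(T+\mu S).$$
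Direct multiplication gives
$$
S^{1/2}W_{ab}S^{1/2}=\{T(I+\Xi_b)+\mu^2\}^{-1}(T+\mu S)=(I+\Theta\Xi_b)^{-1}\Omega_1 .
$$
When $\mu=0$, the bounds below also show that these inverses exist w.h.p.

By Lemma 2 and $D=o(n)$, the symmetric matrix $\mathcal E=\Lambda\Xi_a\Lambda$ is negligible. So is $Y=\mathcal E-\mathcal E(I+\mathcal E)^{-1}\mathcal E$. Since $(T+\mu^2)^{-1}=R(I-Y)R$,
$$
\Theta-\Lambda^2=(\mu R)Y(\mu R),\qquad\Omega_1-\Omega_0=-(\mu R)YR(S-\mu).
$$
The outer factors are contractions that commute with $\Lambda$, so both differences are negligible. In particular $\|\Theta^{1/2}u\|=O_p(1)\|\Lambda u\|$ and $\|\Omega_1v\|=O_p(1)\|\Lambda v\|$. Also $0\preceq\Theta\preceq I$ and $\operatorname{tr}\Theta=O_p(D)$, by Lemma 3(a) if $\mu>0$ and because $p\le2D$ if $\mu=0$.

Next,
$$
S^{1/2}W_{ab}S^{1/2}-\Omega_1=-\Theta^{1/2}(I+\Theta^{1/2}\Xi_b\Theta^{1/2})^{-1}\Theta^{1/2}\Xi_b\Omega_1 .
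$$
The matrix $F=(\Theta^{1/2},\Omega_1)$ is admissible for block $b$. Lemma 2(b) gives $\|\Theta^{1/2}\Xi_b\Theta^{1/2}\|+\|\Theta^{1/2}\Xi_b\Omega_1\|=o_p(1)$. Lemma 2(a) gives $\|\Theta^{1/2}\Xi_b\Omega_1G\|_F=O_p(\sqrt{D/n})\|\Omega_1G\|_F$ for $G=I$ and $G=v$. So this difference is negligible too, and hence so is $\Omega-\Omega_0$.

Apply this to a basis of $\mathcal M(B)$ that is orthonormal for the inner product $u'\Lambda^2v$. The basis has at most $k$ elements, so the last two bounds in the definition hold uniformly on $\mathcal M(B)$. The lemma now follows from (A.5), $\Lambda^2\preceq\Omega_0$ and $\Omega_0^2\preceq\sqrt2\Omega_0$. ∎

**Lemma 5.** *Let $N_1,\dots,N_j$ be independent random matrices with $\mathrm E\langle\Psi,N_l\rangle^2\le\omega^2\|\Psi\|_F^2$ for all $\Psi$. Let $M_0,\dots,M_j$ be deterministic, with $\|M_i\|\le1$ and $\|M_i\|_F^2\le D$. For each $i$ let $D_i\in\{k,D\}$, where $D_i=k$ is allowed only if $\operatorname{rank}M_i\le k$. Then*
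$$
\mathrm E\Big\|\sum_\pi M_0N_{\pi(1)}M_1\cdots N_{\pi(j)}M_j\Big\|_F^2\le j!\,\omega^{2j}\prod_{i=0}^j(D_i+j),
$$
$$
\mathrm E\Big\{\sum_\pi\operatorname{tr}(N_{\pi(1)}M_1\cdots N_{\pi(j)}M_j)\Big\}^2\le j\cdot j!\,\omega^{2j}\prod_{i=1}^j(D_i+j).
$$

*Proof.* We start with the second bound. Let $\mathsf c$ be the cyclic shift of $\{1,\dots,j\}$. Let $\Psi$ be the tensor with $j$ slots $(a_i,b_i)$ and entries $\prod_iM_i[b_i,a_{\mathsf c(i)}]$. The sum of traces equals $\langle N_1\otimes\dots\otimes N_j,\sum_\pi\pi\Psi\rangle$, where $\pi$ permutes the slots. By independence, the second-moment matrix of the tensor product is a Kronecker product, of norm at most $\omega^{2j}$. The expectation is therefore at most
$$
\omega^{2j}\Big\|\sum_\pi\pi\Psi\Big\|_F^2=\omega^{2j}j!\sum_\pi\sum_{a,b}\prod_iM_i[b_i,a_{\mathsf c(i)}]\,M_i[b_{\pi(i)},a_{\pi\mathsf c(i)}].
$$
Each index occurs once among the first factors and once among the second. Following the indices, we see that the inner sum is a product of traces, one for each cycle of $\phi=\pi\mathsf c^{-1}\pi^{-1}\mathsf c$. The trace for a cycle alternates the matrices $M_i$, for $i$ in the cycle, with equally many transposed matrices from the list. Its modulus is at most $D$ by the Cauchy–Schwarz inequality. It is at most $k$ if the cycle contains an $i$ with $D_i=k$.

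The map $\pi\mapsto\phi$ is $j$-to-one onto its image, because the centralizer of $\mathsf c$ consists of its powers. To sum the bounds over all permutations $\phi$, insert the elements one at a time, starting with those for which $D_i=k$. Element $i$ either opens a new cycle, with weight $D_i$, or follows one of at most $j$ earlier elements. The sum is thus at most $\prod_i(D_i+j)$.

For the first bound, add a slot $0$ that carries the row and column indices of the product, and let $\mathsf c$ shift $\{0,\dots,j\}$. The same calculation applies, with $\pi$ restricted to permutations that fix $0$. On these, $\pi\mapsto\phi$ is injective. ∎

**Lemma 6.** *Let $\nu_L=\|S^{1/2}H_LS^{1/2}\|_F$. W.h.p., $\langle H_L,\Delta\rangle\ge c\kappa_\lambda\nu_L>0$.*

*Proof.* Let $J=\operatorname{diag}(-I_{k_1},I_{k_2})$, so that $S^{-1/2}\Delta S^{-1/2}=BJB'$, and note that $\|B\|\le1$. By Lemma 1 and (A.1),
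$$
S^{-1/2}\hat\Delta_{5,l}S^{-1/2}=BJ_lB'+N_l,\qquad\sum_{l}\|J_l-J\|=O_p(L^{3/2}n^{-1/2})=o_p(\kappa_\lambda),
$$
where the $J_l$ depend only on the factors and we used $L^3\le CD$. Condition on the factors and on blocks 1–4. The $N_l$ are then independent and centered, and w.h.p. they satisfy the hypothesis of Lemma 5 with $\omega^2=CL/n$.

Work on the event of Lemma 4, and put
$$G=B'\Omega B,\qquad K=G^{1/2}JG^{1/2},\qquad K_l=G^{1/2}J_lG^{1/2},\qquad\varrho=\|K\|.$$
With $G_0=B'S(S+\lambda)^{-1}B$, we have $\kappa_\lambda=\|G_0^{1/2}JG_0^{1/2}\|$ and $G\succeq G_0/2$. Hence $\varrho\ge\kappa_\lambda/2$. Also $B'\Omega^2B\preceq2G$, so $\Omega B=VG^{1/2}$ with $\|V\|^2\le2$.

Consider a product of $s$ matrices, each equal to $K$ or to some $K_l$, with no index repeated. W.h.p., every such product differs from $K^s$ in norm by at most
$$
\varrho^s\Big\{\exp\Big(\sum_l\|K_l-K\|/\varrho\Big)-1\Big\}\le\varrho^s/(2k).\tag{A.6}
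$$
Call $\Omega BJ_{l_1}B'\Omega\cdots BJ_{l_s}B'\Omega$ a *run* of length $s$. A run of length zero is $\Omega$. A run of length $s\ge1$ equals $VK_{l_1}\cdots K_{l_s}V'$. After division by $4\varrho^s$, every run meets the conditions of Lemma 5, with $D_i=D$ for $s=0$ and $D_i=k$ for $s\ge1$.

Expand $S^{1/2}H_LS^{1/2}=\sum_{\mathcal J}\tilde H_{\mathcal J}$, where $\mathcal J\subset\{1,\dots,L\}$ is the set of indices at which $N_l$ is chosen. Let $\tilde H_j$ be the sum over $|\mathcal J|=j$. The quantity $\langle\tilde H_0,BJB'\rangle$ is the average of $\operatorname{tr}(KK_{\pi(1)}\cdots K_{\pi(L)})$. Since $L+1$ is even, (A.6) gives
$$
\langle\tilde H_0,BJB'\rangle\ge\varrho^{L+1}/2,\qquad\|\tilde H_0\|_F\le4\sqrt k\,\varrho^L.\tag{A.7}
$$

For $|\mathcal J|=j\ge1$, a term of $\tilde H_{\mathcal J}$ is specified by run lengths $s_0+\dots+s_j=L-j$, an ordering of the complement of $\mathcal J$, and an ordering of $\mathcal J$. We use the triangle inequality for the first two choices and Lemma 5 for the third. Different sets $\mathcal J$ give orthogonal terms. Moreover, $L!/(L-j)!\ge(L/e)^j$, so
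$$
\binom Lj^{1/2}\frac{(L-j)!}{L!}\sqrt{j!}\,\omega^j=\Big\{\frac{(L-j)!}{L!}\Big\}^{1/2}\omega^j\le(Cn^{-1/2})^j .
$$
Put $\varphi(0)=\sqrt{D+j}$ and $\varphi(s)=\sqrt{k+j}$ for $s\ge1$. We obtain
$$
(\mathrm E\|\tilde H_j\|_F^2)^{1/2}\le(Cn^{-1/2})^j\varrho^{L-j}\sum_{s_0+\dots+s_j=L-j}\ \prod_{i=0}^j\varphi(s_i).
$$
Note that $\sum_{s=0}^L\varphi(s)\le\sqrt{D+L}+L\sqrt{k+L}\le C\sqrt D$. If $j<L$, some $s_i$ is positive, and its value is determined by the others. The sum is then at most $(j+1)\sqrt{k+j}\,(C\sqrt D)^j$. If $j=L$, it is at most $(C\sqrt D)^{L+1}$. With $\epsilon_n=\sqrt{D/n}/\kappa_\lambda\to0$ and $D=2^L$, it follows that
$$
\sum_{j\ge1}(\mathrm E\|\tilde H_j\|_F^2)^{1/2}\le\varrho^L\Big\{\sum_{j\ge1}(C\epsilon_n)^j+2^{L/2}(C\epsilon_n)^L\Big\}=o(\varrho^L).
$$

In $\langle\tilde H_j,BJB'\rangle$, the first and last runs merge into one run of length $s_0+s_j+1\ge1$. Given $s_1,\dots,s_{j-1}$, there are at most $L$ choices of $(s_0,s_j)$. By the second part of Lemma 5, the root mean square of this inner product is at most
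$$
(Cn^{-1/2})^j\varrho^{L+1-j}\sqrt j\,L\sqrt{k+j}\,(C\sqrt D)^{j-1}\le\varrho^{L+1}(C\epsilon_n)^j .
$$
These bounds sum to $o(\varrho^{L+1})$. Together with (A.7), this proves the lemma. ∎

**Lemma 7.** *Let $H\neq0$ be admissible for $(n_1,n_2]$. For $i=1,2$, $M\ge1$ and $u>0$,*
$$
P\Big(\max_{l\ge M}\Big|\frac1l\sum_{t\in\mathcal I_i(r_0,l)}y_t'Hy_t-\langle H,S^{(i)}\rangle\Big|\ge u\|H\|_{(i)}\Big)\le\frac C{Mu^2},
$$
*where the maximum is over windows in $(n_1,n_2]$. In particular, $|\hat r-r_0|=O_p(u_n^{-2})$ if $0<u_n\le1$ and, w.h.p.,*
$$
\tau-\langle H,S^{(1)}\rangle\ge u_n\|H\|_{(1)},\qquad\langle H,S^{(2)}\rangle-\tau\ge u_n\|H\|_{(2)}.\tag{A.8}
$$

*Proof.* Divide the centered partial sums by $\|H\|_{(i)}$ and decompose them as in Lemma 1. The factor part is controlled by (A.1). The rest is a martingale whose increments have bounded second moments. By Doob's inequality, the maximum over $l\le2^{j+1}M$ has second moment at most $C2^jM$. Apply Chebyshev's inequality on each range $2^jM\le l<2^{j+1}M$ and sum over $j\ge0$.

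If $\hat r=r_0+l$, then by (7) the average score on $\mathcal I_2(r_0,l)$ is at most $\tau$. If $\hat r=r_0-l$, the average on $\mathcal I_1(r_0,l)$ is at least $\tau$. This gives the last claim. ∎

**Proof of Theorem 1.** It suffices to prove that $|\hat r-r_0|=O_p(\kappa_\lambda^{-2})$ along every sequence of models with $n\kappa_\lambda^2/(1+d_\lambda)\to\infty$. Indeed, counterexamples for $C_\epsilon=1,2,\dots$ would form such a sequence. Choose $L_*$ satisfying (A.4). We verify (A.8) with $u_n=c\kappa_\lambda$.

For $\Psi\succeq0$ we have $\|\Psi\|_{(i)}\le\langle\Psi,S^{(i)}\rangle$. There are $O(\log n)$ candidates, so (A.3) and a conditional union bound give
$$
\max_{L,i}\Big|\frac{w_L'\hat S_6^{(i)}w_L}{w_L'S^{(i)}w_L}-1\Big|=o_p(1),\qquad\max_L\Big|\frac{\hat\nu_L}{\nu_L}-1\Big|=o_p(1).\tag{A.9}
$$
For the second statement, use $\Psi=H_L\hat S_6H_L$ in block 7 and then $\Psi=H_LSH_L$ in block 6.

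Suppose that (5) is used. Then $\|H\|_{(i)}=w'S^{(i)}w$, and $|\tau|$ differs from each $\hat v_i$ by a factor of at least $\sqrt2$. By (A.9), the inequalities (A.8) hold with $u_n=1/4$ outside an event of vanishing probability.

Suppose that (6) is used. By (A.3), the inequalities
$$
|\langle H_L,\hat S_6^{(i)}-S^{(i)}\rangle|\le\frac{\nu_L}{10\sqrt n}\big(2^{L/2}+2^{L_*/2}\big)\quad\text{for all }L,i\tag{A.10}
$$
fail with probability at most $C\sum_L(2^L+2^{L_*})^{-1}\to0$. By Lemma 6, (A.4), (A.9) and (A.10), the criterion in (6) at $L_*$ is w.h.p. at least $c\kappa_\lambda$, and $c\kappa_\lambda\ge\sqrt{2^{L_*}/n}$. Put $g=c\kappa_\lambda+\sqrt{2^{\hat L}/n}$. The definition of $\hat L$ gives $\langle H,\hat\Delta_6\rangle\ge g\nu_{\hat L}/2$, while the errors in (A.10) at $\hat L$ are at most $g\nu_{\hat L}/10$. Since
$$\langle H,\hat S_6^{(2)}\rangle-\tau=\tau-\langle H,\hat S_6^{(1)}\rangle=\langle H,\hat\Delta_6\rangle$$
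and $\|H\|_{(i)}\le2\nu_{\hat L}$, (A.8) holds with $u_n=c\kappa_\lambda/5$. Lemma 7 completes the proof. ∎

**Proof of Theorem 2.** Choose odd $L$ with $1+d_\lambda=o(2^L)$ and $2^L=o(n)$. Let $\tilde S$ be the sample second moment of the observations that span $\mathcal V_L$, and put $T=S^{1/2}\tilde SS^{1/2}$. Let $\Pi$ be the projection onto $\mathcal M(T)=S^{1/2}\mathcal V_L$. Lemma 2(b), with $l=2^L$ and $F=S(S^2+\lambda^2)^{-1/2}$, gives w.h.p.
$$
I-\Pi\preceq\lambda^2(T+\lambda^2)^{-1}\preceq2\lambda^2(S^2+\lambda^2)^{-1}\preceq\lambda S^{-1}.
$$
Let $w_0$ attain the maximum in (2), with $w_0'(S+\lambda)w_0=1$. Since $|w_0'\Delta w_0|\le w_0'Sw_0$, we have $\lambda\|w_0\|^2\le1-\kappa_\lambda\to0$. By the last display, some $\tilde w\in\mathcal V_L$ satisfies $\|S^{1/2}(\tilde w-w_0)\|^2\le\lambda\|w_0\|^2$. Hence $|\tilde w'\Delta\tilde w|/\tilde w'S\tilde w\to1$ in probability.

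The proof of Lemma 2(b) applies to each half of block 2. Taking for $F$ an orthonormal basis of $S^{1/2}\mathcal V_L$, we get $v'(\hat S_2^{(i)}-S^{(i)})v=o_p(1)\,v'Sv$ uniformly on $\mathcal V_L$. Therefore $|w_L'\Delta w_L|/w_L'Sw_L\to1$ in probability. By (A.9), rule (5) is used w.h.p., and the selected $w$ has $|\log(v_2/v_1)|\to\infty$ in probability, where $v_i=w'S^{(i)}w$.

We argue on the event $v_2>v_1$; the other case is symmetric. Here $\tau/v_1\to\infty$ and $\tau/v_2\to0$ in probability. Lemma 7 with $M=1$ and arbitrarily large $u$ shows that $\hat r<r_0$ has vanishing probability. With $u=1/2$, it shows that $\hat r>r_0+M$ has probability at most $C/M+o(1)$.

Finally, $r_0<\hat r\le r_0+M$ implies $(w'y_{r_0+1})^2\le M\tau=o_p(v_2)$. Since $w'\Sigma w\le v_1$, we have $w'\varepsilon_{r_0+1}=o_p(\sqrt{v_2})$ and $\|A_2'w\|^2/v_2\to1$. The event therefore forces $|u'x_{r_0+1,2}|=o_p(1)$ for $u=A_2'w/\|A_2'w\|$. By Condition 4 its probability vanishes. Let $M\to\infty$. ∎

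**Proof of Corollary 1.** We have $d_\lambda\le\operatorname{tr}\Sigma/(2\lambda)$ and
$$\kappa_\lambda\ge\frac{\|A_2'w\|^2}{\|A_2'w\|^2+2w'\Sigma w+2\lambda}.$$
For (a), take $\lambda=p^\beta$ in Theorem 1. For (b), take $p/n\ll\lambda\ll p^{1-\delta}$ in Theorem 2. In case (c), $d_\lambda\le C+Cp/\lambda^2$, and we take $\sqrt{p/n}\ll\lambda\ll p^{1-\delta}$. ∎

**Proof of Theorem 3.** We combine Le Cam's two-point argument with the second-moment method for mixtures (Ingster and Suslina, 2003). Let $(\sigma_j,e_j)$ be the eigenpairs of $\Sigma$, and let $a=\sum_j\pm\sqrt{g_j\sigma_j}\,e_j$ with independent random signs. Put $\gamma^2=\sum_jg_j^2$.

Compare the law of $ax_t+\varepsilon_t$ on an interval of length $l$ with that of pure noise. Let $x\in\mathbb R^l$ be the factor path, let $(\tilde a,\tilde x)$ be an independent copy of $(a,x)$, and let $\xi\sim N(0,1)$ be independent of both. The variable $x'\tilde x$ is a sum of independent signs whose squared coefficients add up to at most $2l$. Thus
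$$
1+\chi^2=\mathrm Ee^{(a'\Sigma^{-1}\tilde a)(x'\tilde x)}\le\mathrm Ee^{\gamma^2(x'\tilde x)^2/2}=\mathrm Ee^{\gamma\xi x'\tilde x}\le\mathrm Ee^{l\gamma^2\xi^2}=(1-2l\gamma^2)^{-1/2}.
$$
If $l\gamma^2\le1/20$, the total variation distance is at most $1/8$. We use only even dates, so that the segments between them are independent.

(a) Put $\psi_j=\sigma_j/(\sigma_j+\lambda)$, so that $\sum_j\psi_j^2\ge d_\lambda/2$. Draw $A_2$ as above with $g_j=s\psi_j/\sum_i\psi_i^2$. Draw $A_1$ independently in the same way, with $\kappa$ in place of $s$. Then $A_2'(\Sigma+\lambda)^{-1}A_2=s$ and $A_1'(\Sigma+\lambda)^{-1}A_1=\kappa$. Taking $w=(\Sigma+\lambda)^{-1}A_2$ in (2) gives
$$\kappa_\lambda\ge\frac{s-\kappa}{2+s+\kappa}\ge\kappa,$$
so the prior is supported on $\mathcal P$. Both regimes have $n\gamma^2\le2ns^2/d_\lambda\le1/20$. For every even date, the mixture is therefore within $1/4$ of pure noise. Two even dates at least $(\eta_2-\eta_1)n/2$ apart give mixtures within $1/2$ of each other. Under one of them, any estimator errs by at least half their distance with probability at least $1/4$.

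(b) Take $A_2=\sqrt{s\sigma_1}\,e_1$ and $A_1=\sqrt{s'\sigma_2}\,e_2$ with $0<s'\le s$. The choice $w=e_1$ gives $\kappa_\lambda\ge s/(s+4)=\kappa$. Let $l\ge2$ be the largest even integer not exceeding $\min\{1/(20s^2),(\eta_2-\eta_1)n/2\}$, and take two even dates at distance $l$. The two models differ only between these dates. There each is within $1/8$ of pure noise, because a single random sign can be absorbed in the factor. The models are thus within $1/4$ of each other, which proves (b).

(c) Use the same loadings with $l=2$, and reveal the factors. The two laws are then Gaussian with a common covariance, and their Mahalanobis distance is $\sqrt{2(s+s')}\le2\sqrt s$. The average error of any test is at least $\Phi(-\sqrt s)$. ∎

**Proof of Theorem 4.** Both maxima in $Q$ are nonnegative, because $l=0$ is allowed. For $r\ne r'$, the interval between the two dates lies on side $j$ of one and on side $i$ of the other. Hence $Q(r)+Q(r')\ge b(|r-r'|)$, and so
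$$
b(|\check r-r_0|)\le2Q(r_0).\tag{A.11}
$$
Put $\theta=p^{-\delta_{\min}}$ and $N=n\theta^2\to\infty$. We show that $\hat\theta\asymp\theta$ w.h.p. and that $\theta Q(r_0)=O_p(1)$. Then (A.11) gives $|\check r-r_0|=O_p(\theta^{-2})$.

For intervals $\mathcal I_l$ of length $l$ in one regime with a common endpoint,
$$\mathrm E\max_{l\le M}\|Z(\mathcal I_l)-\mathrm EZ(\mathcal I_l)\|_F^2\le CM.$$
To see this, expand $y_ty_{t+h}'$. The factor products are controlled by (A.1). Given the factors, each of the other three terms is a martingale difference sequence with mean squared Frobenius norm $O(p^2)$, and Doob's inequality applies. In particular $\|Z_a-\mathrm EZ_a\|=O_p(\theta N^{-1/2})$ for $a=1,2$. Write $u=\theta^2l\in[0,N]$. Summing over dyadic ranges of $1+u$ gives, uniformly in $l$ and $a$,
$$
\theta\|Z(\mathcal I_a(r_0,l))-\mathrm EZ(\mathcal I_a(r_0,l))\|\le O_p(1)(1+u)^{5/8}.\tag{A.12}
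$$

In regime $a$ we have $\mathrm EZ(\mathcal I)=p^{-1}A_a\Gamma_a(\mathcal I)(I_{h_0}\otimes A_a')$. For the intervals in Condition 5 and any matrix $F$, it follows that
$$
(c|\mathcal I|-C)\frac{\|FA_a\|\|A_a\|}p\le\|F\,\mathrm EZ(\mathcal I)\|\le C|\mathcal I|\frac{\|FA_a\|\|A_a\|}p.\tag{A.13}
$$
Hence $\|\mathrm EZ_a\|\asymp p^{-\delta_a}$. W.h.p., therefore, $\hat\theta\asymp\theta$, $\|A_i\|^2\asymp p\theta$ and $\rho\asymp\theta N^{-3/8}$. We now argue separately on the two events that fix $(i,j)$.

Consider side $j$. By construction $\|(I-\hat P)Z_j\|\le\rho$, so $\|(I-\hat P)\mathrm EZ_j\|\le2\rho$ w.h.p. Using both sides of (A.13), we get
$$\theta\|(I-\hat P)\mathrm EZ(\mathcal I_j(r_0,l))\|\le C\theta\rho l\le CuN^{-3/8}\le Cu^{5/8}.$$
With (A.12), this gives
$$\theta\{T(\mathcal I_j(r_0,l))-b(l)\}\le O_p(1)(1+u)^{5/8}-cu^{3/4}.$$

Consider side $i$. We have $(I-P_j)\mathrm EZ_j=0$, and the singular values retained in $\hat P$ exceed $\rho$. Hence $\|(I-P_j)\hat P\|\le\|Z_j-\mathrm EZ_j\|/\rho=o_p(1)$. So w.h.p.
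$$\|(I-\hat P)A_i\|\ge\|(I-P_j)A_i\|-\|(I-P_j)\hat P\|\|A_i\|\ge c\|A_i\|.$$
By (A.12) and (A.13),
$$\theta\{2b(l)-T(\mathcal I_i(r_0,l))\}\le Cu^{3/4}+O_p(1)(1+u)^{5/8}-cu .$$
On each side, the supremum of the bound over $u\ge0$ is $O_p(1)$. Thus $\theta Q(r_0)=O_p(1)$. ∎
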